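# Limits of DeGAS: Sharp Gradient Bounds for Affine Programs and Hardness from Redundant Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeGAS optimizes probabilistic programs without sampling, by differentiating a Gaussian moment-matching semantics. Its objectives are known to be differentiable, and we study how far this guarantee can be strengthened. Consider programs with linear assignments, inequality guards and Gaussian draws, where a parameter enters only through the draws and has Fisher information at most 1. Exact path probabilities then have derivative at most $1/2$. For fixed $\ell>0$, we prove that on paths with $T$ guards and DeGAS probability at least $e^{-\ell}$, the largest possible DeGAS derivative is $\Theta(T^{\ell}/(\log T)^{(\ell+1)/2})$, independently of the number of variables. Without a floor on the probability it is $e^{\Theta(T)}$. When parameters enter the thresholds instead, redundant observations on one variable can make the DeGAS probability approximate any $C^1$ function from a cube to $(0,1)$, gradient included, while the exact probability is a constant near $1/2$. On such programs it is NP-hard to tell whether the DeGAS optimum is at least $1-\eta$ or at most $\eta$, for each fixed $\eta\in(0,1/2)$. All results hold for every amount of smoothing.

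## 1 Introduction

The parameters of a probabilistic program are usually tuned with sampled gradients. Randone, Doz, Tribastone and Bortolussi [1] propose a deterministic alternative, DeGAS. It builds on the second-order Gaussian approximation SOGA [2], which replaces each truncated Gaussian by a Gaussian with the same mean and covariance. DeGAS adds a smoothing of size $\epsilon$ that removes degenerate distributions. Its two theorems state that the resulting semantics is differentiable in the parameters and that, under a consistency condition, it tends to SOGA as $\epsilon\to0$.

Guarantees for gradient methods need more than this. Step sizes depend on bounds for derivatives, and global convergence depends on the shape of the objective. This leads to our question: *if the exact objective is well behaved, how well behaved must the DeGAS objective be?*

We first consider the size of the gradient, for affine programs whose parameter occurs only in Gaussian draws and carries at most unit Fisher information. For each fixed floor on the DeGAS path probability, we find the worst case up to a constant factor (Theorem 1). It is polynomial in the number $T$ of guards, and the degree is the logarithm of the inverse floor. At floor $1/e$, for instance, the worst derivative is $\Theta(T/\log T)$. The exact derivative never exceeds $1/2$.

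We then consider shape, for programs that draw one Gaussian and observe it to lie below thresholds that are affine in the parameters. Maximizing the exact probability is a linear program. The DeGAS probability can approximate any $C^1$ function with values in $(0,1)$ (Theorem 2). Its maximum is NP-hard to approximate within any constant additive error below $1/2$ (Theorem 3).

These examples do not rely on rare events: rejection sampling accepts at least a third of the runs. They also trigger no smoothing rule, so tuning $\epsilon$ has no effect on them.

*Structure of the paper.* Section 2 discusses earlier work. Section 3 describes the programs and their semantics. Section 4 states the results and explains the mechanism behind them, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Related Work

The closest results are the two qualitative theorems of [1]. Our results show which additions to them are possible. The convergence theorem of [2] lets the order of the matched moments grow, so it does not constrain the second-order semantics that DeGAS uses.

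Along one path, SOGA is assumed-density filtering [3], that is, one sweep of expectation propagation (EP) [4]. Cunningham, Hennig and Lacoste-Julien [5] show that EP can badly misestimate the Gaussian probability of a polyhedron. The idea of exposing this with redundant constraints comes from their work. The distortion caused by feeding truncated estimates back into a Kalman filter is also known [6]. On the positive side, Dehaene and Barthelmé [7] bound EP errors for smooth, strongly log-concave factors. Like us, they use the Brascamp–Lieb inequality [8]. These works concern the computed values. We know of no earlier sharp gradient bound, universality theorem or optimization hardness result for moment-matched truncation.

In policy search, Parmas et al. [9] find that reparameterized sample gradients can explode, whereas likelihood-ratio gradients [10] and Gaussian moment matching behave well in their experiments. Theorem 1 shows that moment matching can itself cause an explosion, on programs where the likelihood-ratio estimator has variance at most 1.

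## 3 Syntax and Semantics

*Notation.* Let $\varphi$ and $\Phi$ be the standard normal density and cdf, and let $Q=1-\Phi$. We write $\mathcal N(\mu,\sigma^2)$ for a Gaussian, which is $gm([1],[\mu],[\sigma])$ in [1]. A dot denotes a derivative in the parameter, or along a direction in parameter space. The letters $C,c$ denote positive absolute constants that may change between occurrences. For $f\in C^1([0,1]^k)$, put $\|f\|=\sup_\theta(|f(\theta)|+\|\nabla f(\theta)\|_1)$.

### 3.1 Syntax

We use two fragments of the loop-free language of [1].

*Affine programs.* These are built by sequential composition from:

- `skip` and assignments $x_i:=a_1x_1+\dots+a_nx_n+a_0$;
- draws $x_i\sim\mathcal N(\mu,\sigma^2)$ with $\sigma>0$;
- `if` and `observe` statements with *guards* $x_i\bowtie b$, where $\bowtie\in\{<,\le,\ge,>\}$.

The coefficients and thresholds are constants. The means and standard deviations of the draws may depend differentiably on a real parameter $\theta$. Several parameters are handled by restricting to a line.

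*Threshold programs.* These have parameters $\theta\in[0,1]^k$ and the form
$$x\sim\mathcal N(0,1);\ \texttt{observe}(x<b_1(\theta));\ \dots;\ \texttt{observe}(x<b_T(\theta)),$$
where each $b_t$ is affine. Such guards are expressible in the grammar of [1]. For $a\ne0$, the sequence $x:=-x/a;\ x:=x+\theta_i;\ x:=-ax$ subtracts $a\theta_i$ from $x$. So we can subtract the linear part of $b_t$, compare $x$ with a constant, and add the linear part back.

### 3.2 Semantics

Fix a path of the control-flow graph. Its exact probability $p$ is the probability that the draws satisfy all its guards, with guards negated on `else` branches. For a threshold program, $p(\theta)=\Phi(\min_t b_t(\theta))$.

On our fragments, DeGAS carries a weight and one nondegenerate Gaussian along the path, starting from $(1,\mathcal N(0,\mathbf I_n))$.

- Draws are executed exactly.
- Assignments are executed exactly, except that independent $\mathcal N(0,\epsilon^2)$ noise is added when $a_i=0$.
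- A guard multiplies the weight by its probability under the current Gaussian. The conditioned law is then replaced by the Gaussian with the same mean and covariance. If the variable has been marked as smoothed, the threshold is first moved by a constant $\pm\delta$.

The final weight is the DeGAS probability $\hat p$. The posterior of a program is the normalized mixture over its paths. No smoothing occurs in any program that we construct, so DeGAS and SOGA agree on them for all $\epsilon,\delta$.

*One guard.* Define
$$g=-\ln\Phi,\qquad h=\varphi/\Phi,\qquad w=-h'=h(z+h),\qquad s=\sqrt{1-w}.$$
If $x$ has law $\mathcal N(\mu,\sigma^2)$, the guard $x<b$ has *level* $z=(b-\mu)/\sigma$. It multiplies the weight by $e^{-g(z)}$ and produces
$$\mu_+=\mu-\sigma h(z),\qquad \sigma_+=\sigma s(z). \tag{1}$$
We have $0<w<1$ and $2ss'=w(z+2h)-h$. By the Mills ratio expansion, as $z\to\infty$,
$$g\approx Q,\quad h\approx\varphi\approx zQ,\quad w\approx z^2Q,\quad 1-s\approx \tfrac12z^2Q,\quad s'\approx\tfrac12z^3Q, \tag{2}$$
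where $\approx$ means equality up to a factor $1+O(z^{-2})$.

For constant $b$, put $y=\dot\mu+z\dot\sigma=-\sigma\dot z$. Differentiating (1) gives
$$\dot\mu_+=\dot\mu-h\dot\sigma-wy,\qquad \dot\sigma_+=s\dot\sigma-s'y. \tag{3}$$
The guard contributes $h\dot z=-hy/\sigma$ to the derivative of $\ln\hat p$.

*Example 1.* Draw $x\sim\mathcal N(\theta,1)$ and execute $T$ copies of
$$\texttt{observe}(x<2);\quad x:=(x+h(2))/s(2).$$
This is a mildly unstable linear system with a safety constraint. Each guard bounds the initial draw from above. Hence $p=\Phi(b-\theta)$ for some constant $b$, and $|\dot p|<0.4$.

At $\theta=0$, DeGAS returns to $\mathcal N(0,1)$ after every iteration. By (3), each iteration multiplies $(\dot\mu,\dot\sigma)$ by a fixed matrix, numerically
$$\begin{pmatrix}0.9415&-0.2999\\-0.1040&0.7920\end{pmatrix}.$$
Its top eigenvalue is about $1.0585$, and $\Phi(2)$ is about $0.9772$. The derivative of $\hat p$ at $0$ therefore eventually grows by about $3.4\%$ per iteration.

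## 4 Properties of the DeGAS Objective

*Size of the gradient.* A gradient bound needs a scale for the parameter. We use the Fisher information of the draws on the path,
$$J=\sum_{\text{draws}}\frac{\dot\mu^2+2\dot\sigma^2}{\sigma^2}.$$
In an affine program, $p$ is the probability of a fixed event in the draws. Thus $\dot p$ is the expectation of the indicator of that event times the score, and this estimator has variance at most $J$. Since the score is centred, Cauchy–Schwarz gives $|\dot p|\le\sqrt{p(1-p)J}$.

**Definition 1.** $\Gamma(T,\ell)$ is the supremum of $|\partial_\theta\ln\hat p|$ over all affine programs, all $\epsilon,\delta>0$, all paths with at most $T$ guards, and all $\theta$ at which $J\le1$ and $\hat p\ge e^{-\ell}$.

**Theorem 1.** *There are absolute constants $C,L_0$ such that, if $L=\ln(T/\ell)\ge L_0$ and $\ell\ge1/L$, then*
$$e^{-C(1+\ell)}\ \le\ \frac{\Gamma(T,\ell)}{(T/\ell)^{\ell}\,L^{-(\ell+1)/2}}\ \le\ e^{C(1+\ell)}.$$
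*For all $\epsilon,\delta$, the lower bound is achieved at $\theta=0$ by the draw $x\sim\mathcal N(\theta,1)$ followed by observations $x<b_t$ with constant thresholds. The exact probability of this program at $\theta=0$ is at least $1/3$.*

**Corollary 1.** *Consider paths of affine programs with at most $T$ guards and $J\le1$, as $T\to\infty$.*

1. *For fixed $\ell>0$, the supremum of $|\partial_\theta\hat p|$ subject to $\hat p\ge e^{-\ell}$ is $\Theta\big(T^\ell/(\ln T)^{(\ell+1)/2}\big)$, with constants depending only on $\ell$.*
2. *With no constraint on $\hat p$, the supremum is $e^{\Theta(T)}$.*

The exponent can be read from (2). A guard at a high level $z$ costs about $Q(z)$ in log-probability, but it lowers $\ln\sigma$ by about $z^2Q(z)/2$. If a budget $\ell$ is divided among $T$ guards, then $z^2/2$ is close to $\ln T$, and $\sigma$ shrinks by roughly $T^{-\ell}$. A small displacement of the mean survives this process. Measured in standard deviations, it is magnified by roughly $T^\ell$.

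*Universality.* The same process can magnify a signal that was written deliberately. A guard far in the tail changes the state by a tiny amount, which depends almost exponentially on its threshold. Many such guards write a sum of exponentials into the state. This sum can then be amplified and read by one last guard.

Call a threshold program *$\eta$-redundant* if its last threshold is a constant in $(-\eta,0)$ and all other thresholds exceed it on the whole cube. Its exact semantics is that of a single parameter-free observation, and $p$ is a constant within $\eta$ of $1/2$.

**Proposition 1.** *For all $A\ge1$ and $\eta>0$ there is $Z_0$ with the following property. Let*
$$S(\theta)=\sum_{j=1}^m a_je^{\lambda_j\cdot\theta},\qquad \sum_j|a_j|\le A,\qquad\|\lambda_j\|_1\le A,$$
*on $[0,1]^k$, for any $k$. Let $Z\ge\max(Z_0,4\sqrt{\ln m})$. Then some $\eta$-redundant threshold program with at most $e^{2Z^2}$ guards satisfies $\|\hat p-\Phi\circ S\|\le\eta$.*

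**Theorem 2.** *For every $C^1$ function $F\colon[0,1]^k\to(0,1)$ and every $\eta>0$, there is an $\eta$-redundant threshold program with $\|\hat p-F\|\le\eta$.*

*Example 2.* Take $k=1$ and $F(\theta)=\Phi(-\theta)/(2\Phi(\theta))$. Append the statements $x'\sim\mathcal N(0,1);\ \texttt{observe}(x'<\theta)$ to the program of Theorem 2. The exact probability is now proportional to $\Phi(\theta)$, while the DeGAS probability is $C^1$-close to $\Phi(-\theta)/2$. For small $\eta$, the two derivatives have opposite signs on all of $[0,1]$. The DeGAS maximizer is then the exact minimizer.

*Hardness.* For fixed $A$ and $\eta$, the program of Proposition 1 has size polynomial in $m$. This allows a reduction from Max-Cut.

**Theorem 3.** *Fix $\eta\in(0,1/2)$. Given an $\eta$-redundant threshold program with rational coefficients, with $k$ part of the input, it is NP-hard to distinguish*
$$\max_{\theta\in[0,1]^k}\hat p(\theta)\ge1-\eta\qquad\text{from}\qquad\max_{\theta\in[0,1]^k}\hat p(\theta)\le\eta.$$

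The likelihood and reachability objectives of [1] are computed from the normalized posterior, and they inherit this hardness. For a threshold program $P$, consider
$$x'\sim\mathcal N(0,1);\quad \texttt{if } x'>0\ \{P;\ x'\sim\mathcal N(1,1)\}\ \texttt{else}\ \{x'\sim\mathcal N(-1,1)\}.$$
The DeGAS marginal of $x'$ is $(\hat p\,\mathcal N(1,1)+\mathcal N(-1,1))/(1+\hat p)$. Its density at $1$ and its probability of $\{x'>0\}$ are fixed, strictly increasing functions of $\hat p$. So the maximum of either is NP-hard to approximate within some absolute additive constant.

## 5 Conclusions

For affine programs with parameters in the draws, the differentiability theorem of [1] has a quantitative, dimension-free form. Theorem 1 gives the best such form up to constants, for each fixed probability floor. No bound independent of the number of guards is possible. With parametric thresholds, even a constant exact objective places no restriction on the DeGAS landscape, up to an arbitrarily small $C^1$ error.

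These are worst-case results, and they do not contradict the experiments in [1]. The upper bound does not cover products, equality observations, multi-component draws, or parameters in coefficients and thresholds. Sharp bounds for those constructs remain open.

# Appendix

## A A single guard

**Lemma 1.** *For a constant threshold and every level $z$,*
$$\dot\mu_+^2+2\dot\sigma_+^2=\dot\mu^2+2\dot\sigma^2-(h\dot\sigma+wy)^2-2(ws^2-s'^2)y^2,$$
*and $s'^2\le ws^2$. In particular, the map (1) is 1-Lipschitz on the half-plane $\sigma>0$ for the norm $\sqrt{\mu^2+2\sigma^2}$.*

*Proof.* Put $a=h\dot\sigma+wy$. Expand (3), using $\dot\mu=y-z\dot\sigma$, $w-zh=h^2$ and $2ss'=w(z+2h)-h$. The change in $\dot\mu^2+2\dot\sigma^2$ is
$$a^2-2h^2\dot\sigma^2-4hw\dot\sigma y-2(w-s'^2)y^2=-a^2-2(w-w^2-s'^2)y^2.$$
This is the claimed identity.

For the inequality, condition a standard normal to lie below $z$, and let $X$ be the centred result. Before centring, its cumulant generating function is $t^2/2+\ln\Phi(z-t)-\ln\Phi(z)$. Hence $\mathbb EX^2=s^2$ and $m_3:=\mathbb EX^3=-2ss'$.

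The Brascamp–Lieb inequality [8] gives $\operatorname{Var}f\le\mathbb Ef'^2$ under any density proportional to $\varphi$ times a log-concave function. Apply it to $f=tX+X^2$. Cauchy–Schwarz gives $\operatorname{Var}(X^2)\ge m_3^2/s^2$, so
$$t^2s^2+2tm_3+m_3^2/s^2\le t^2+4s^2.$$
Taking $t=m_3/w$ and using $w+s^2=1$ yields $m_3^2\le4ws^4$. This is $s'^2\le ws^2$. ∎

We use two standard properties of Fisher information [11]. It obeys the chain rule, and it cannot increase under a Markov kernel that does not depend on the parameter.

**Lemma 2.** *Let $I$ and $I_+$ be the Fisher informations about $\theta$ of the $n$-dimensional Gaussian state before and after a guard with constant threshold and level $z$. Put $\bar z=\max(z,0)$. Then*
$$I_++(h\dot z)^2\le Ce^{2g}I, \tag{4}$$
$$I_++(h\dot z)^2/g\le e^{g(\bar z^2+C)}I. \tag{5}$$

*Proof.* By symmetry, assume that the guard is $x_1<b$. The chain rule gives $I=I_1+\mathbb E\,q(x_1)$. Here $I_1=(\dot\mu^2+2\dot\sigma^2)/\sigma^2$ is the information of the marginal of $x_1$, and $q(x_1)$ is the information of the conditional law of the other variables. That law is Gaussian, with mean affine in $x_1$ and covariance independent of $x_1$. So $q$ is a nonnegative polynomial of degree at most two.

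For every $\theta$, the guard preserves this conditional law. Indeed, combining it with the moment-matched marginal of $x_1$ gives a joint Gaussian with the required first two moments. Since $q$ has degree at most two, its new expectation is
$$\mathbb E[q(x_1)\mid x_1<b]\le e^g\,\mathbb E\,q(x_1).$$
Applying Lemma 1 to the marginal and dividing by $\sigma_+^2=\sigma^2s^2$, we obtain
$$I_++2\,(w-s'^2/s^2)\,\dot z^2\le\max(s^{-2},e^g)\,I. \tag{6}$$
The coefficient of $\dot z^2$ is nonnegative by Lemma 1.

A density bounded by $B$ has variance at least $1/(12B^2)$. Taking $B=\varphi(0)e^g$ gives $s^{-2}\le Ce^{2g}$. Also $\dot z^2\le(1+z^2/2)I_1$ by Cauchy–Schwarz, and $h^2(1+z^2/2)\le Ce^{2g}$. Together with (6), this proves (4).

By (2), there is an absolute $z_0$ such that for $z\ge z_0$,
$$2(w-s'^2/s^2)\ge h^2/g\qquad\text{and}\qquad\ln s^{-2}\le g(z^2+C).$$
In this range (6) gives (5). For $z\le z_0$ we have $g\ge g(z_0)>0$, so (5) follows from (4) after enlarging $C$. ∎

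## B Additional proofs

### B.1 Proof of Theorem 1 and Corollary 1

Define $Z$ by $g(Z)=\ell/T=e^{-L}$. By (2), $Z^2/2=L-\frac12\ln L+O(1)$. It therefore suffices to show that $\Gamma(T,\ell)$ is within a factor $e^{C(1+\ell)}$ of $e^{\ell Z^2/2}/Z$. By the choice of $L_0$, we may assume that $Z$ is large.

*Upper bound.* Index the guards of the path by $t\ge1$, and put
$$G_t=\sum_{j\le t}g_j\le\ell,\qquad E_t=\exp\sum_{j\le t}g_j(\bar z_j^2+C),$$
with $C$ as in (5). The entry state has information $0$. An assignment, smoothed or not, cannot increase the information. A draw increases it by at most its own term in $J$. By (5) and induction, after $t$ guards the quantity
$$\frac{I}{E_t}+\sum_{j\le t}\frac{(h_j\dot z_j)^2}{g_jE_j}$$
is at most the part of $J$ accumulated so far, and hence at most 1. Cauchy–Schwarz gives
$$|\partial_\theta\ln\hat p|^2=\Big(\sum_th_t\dot z_t\Big)^2\le\sum_tg_tE_t. \tag{7}$$

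For every $z$ we have $g(z)\bar z^2\le g(z)Z^2+Cg(Z)$. This is immediate for $z\le Z$. For $z>Z$ it follows from $g(z)\le2g(Z)e^{-(z^2-Z^2)/2}$, which holds because $Q/\varphi$ is decreasing and $Q\le g\le 2Q$ on $[0,\infty)$.

Since $Tg(Z)=\ell$, we get $E_{t-1}\le\exp(Z^2G_{t-1}+C\ell)$. The function $g(z)\bar z^2$ is bounded, so $E_t\le e^{C(1+\ell)}E_{t-1}$. Comparing a left Riemann sum with its integral,
$$\sum_tg_tE_t\le e^{C(1+\ell)}\sum_tg_te^{Z^2G_{t-1}}\le e^{C(1+\ell)}\,\frac{e^{\ell Z^2}}{Z^2}.$$
With (7), this proves the upper bound.

*Lower bound.* Start with $x\sim\mathcal N(\theta,1)$. Any finite sequence of levels can be realized at $\theta=0$: take each threshold to be the value of $\mu+z\sigma$ at $\theta=0$. Put $r=-Z\dot\sigma$. Then (3) becomes
$$y=\dot\mu-\frac zZr,\qquad \dot\mu_+=\dot\mu+\frac hZr-wy,\qquad r_+=sr+Zs'y, \tag{8}$$
with initial values $\dot\mu=1$ and $r=0$. Fix a small absolute constant $\beta\in(0,1/4)$. The program has two phases.

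**Amplification.** Apply $R=\lfloor(\ell-3\beta/Z^2)/g(Z)\rfloor$ guards at level $Z$. This number is nonnegative because $\ell\ge1/L\ge1/Z^2$. Here $y=\dot\mu-r$ and
$$y_+=(1-w-Zs')\,y+(1-s+h/Z)\,r.$$
Together with (8), this shows that $y$ and $r$ stay nonnegative.

Let $\nu=w/(Zs')=O(Z^{-2})$ and $\Lambda=\dot\mu+\nu r$. Then $r\le\dot\mu\le\Lambda\le2\dot\mu$, and
$$\Lambda_+=\Lambda+\big(h/Z-\nu(1-s)\big)r\ge(1-CQ(Z))\,\Lambda.$$
Hence $\dot\mu_R\ge e^{-C\ell}/2$. Moreover $\sigma_R=s^R\le e^{-Rw/2}$, and $w\ge g(Z)(Z^2-C)$ by (2). Therefore
$$\dot\mu_R/\sigma_R\ge e^{-C(1+\ell)}e^{\ell Z^2/2}. \tag{9}$$

**Readout.** Let $q=Q(Z/2)$. A *block* is one guard at level $Z/2$ followed by $\lfloor q/Q(Z)\rfloor$ guards at level $Z$. Apply $\lfloor\beta/(Z^2q)\rfloor$ blocks. For each of the two levels, the sum of $Q(z)$ over the guards at that level is $(\beta+o(1))/Z^2$, where $o(1)$ refers to $Z\to\infty$.

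The sum of $g$ over both phases is thus at most $\ell$, so $\hat p\ge e^{-\ell}$. Every guard has $g\ge\ell/T$, so there are at most $T$ guards.

By linearity, rescale the derivatives so that the readout starts with $\dot\mu=1$ and $0\le r\le1$. We have $r_+=(s-zs')r+Zs'\dot\mu$ and $Z\le2z$. So $r$ stays in $[0,4]$ as long as $\dot\mu$ stays in $[0,2]$. In that range, each guard changes $\dot\mu$ and $\ln\sigma$ by $O(Z^2Q(z))$. For small $\beta$, it follows by induction that throughout the readout
$$\dot\mu=1+O(\beta),\qquad \sigma=\sigma_R(1+O(\beta)),\qquad 0\le r\le4.$$

Within a block, $r$ changes by $O(Z^4q)=o(1)$. Let $\bar r$ be the average of $r$ over the starts of the blocks. Sum the identity $r_+-r=-(1-s)r+Zs'y$ over the readout. The left side telescopes, and (2) gives
$$O(1)=\frac{\beta Z^2}{2}\Big[(1-\bar r)+\frac18\Big(1-\frac{\bar r}2\Big)+O(\beta)+o(1)\Big].$$
Thus $\bar r=18/17+O(\beta)+o(1)$. Using (2) again,
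$$\sum_{\text{readout}}\frac{hy}\sigma=\frac{\beta}{Z\sigma_R}\Big[(1-\bar r)+\frac12\Big(1-\frac{\bar r}2\Big)+O(\beta)+o(1)\Big].$$
The bracket equals $3/17+O(\beta)+o(1)$, which exceeds $1/6$ for small $\beta$ and large $Z$.

The terms $hy/\sigma$ of the first phase are nonnegative. Undoing the rescaling, we conclude that
$$|\partial_\theta\ln\hat p|\ge\frac{\beta}{6Z}\cdot\frac{\dot\mu_R}{\sigma_R}.$$
With (9), this proves the lower bound.

Finally, every threshold exceeds the final mean. By (2), that mean is
$$-\sum\sigma h\ge-\frac5Z\sum\sigma(1-s)\ge-\frac5Z,$$
because the last sum telescopes. So $p\ge\Phi(-5/Z)\ge1/3$. ∎

*Proof of Corollary 1.* Part 1 follows from Theorem 1 and $e^{-\ell}\le\hat p\le1$.

For the lower bound in part 2, take $\ell=Te^{-L}$ with $L$ a large constant. Theorem 1 gives a program with
$$|\partial_\theta\hat p|\ge e^{-\ell}\,e^{-C(1+\ell)}\,e^{\ell L}L^{-(\ell+1)/2}=e^{\Omega(T)}.$$
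For the upper bound, iterating (4) gives $|h_t\dot z_t|\le C^te^{G_t}\le C^t/\hat p$. Hence $|\partial_\theta\hat p|\le TC^T$. ∎

### B.2 Proof of Proposition 1

Fix $\alpha\in(0,1/10]$, to be chosen at the end. Throughout, $o(1)$ refers to $Z\to\infty$ with $A$ and $\alpha$ fixed. It is uniform in $k$, $S$, $\theta$ and $m\le e^{Z^2/16}$. Constants in $O_A(\cdot)$ depend only on $A$. Parameter derivatives are taken along any direction $d$ with $\|d\|_\infty\le1$.

*The program.* Put
$$\rho=s(Z),\qquad \kappa=\frac{h(Z)}{1-\rho}=\frac2Z+O(Z^{-3}).$$
Let $R$ be an integer within 1 of $\alpha/Q(Z)$, and put
$$\tau=\rho^R=e^{-(\alpha/2+o(1))Z^2}.$$
Discard the terms of $S$ with $a_j=0$. Let $W_j=Z/2$ if $a_j>0$, and $W_j=3Z/2$ if $a_j<0$. Let $N_j$ be a nonnegative integer within 1 of $2|a_j|\tau/\varphi(W_j)$. Since $m\varphi(Z/2)\le e^{-Z^2/16}=o(\tau)$,
$$\sum_j\big|N_j\varphi(W_j)-2|a_j|\tau\big|=o(\tau). \tag{10}$$

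The thresholds are, in order:

1. for each $j$, $N_j$ copies of $W_j-\lambda_j\cdot\theta/W_j$;
2. the constants $-\kappa+(Z+\kappa)\rho^t$, for $t=0,\dots,R-1$;
3. the constant $-\kappa$.

For large $Z$, this program is $\eta$-redundant and has at most $e^{2Z^2}$ guards.

*A nearly conserved coordinate.* Put $u=\mu-\kappa(\sigma-1)$. By (1), a guard at level $z$ adds $\sigma\psi(z)$ to $u$, where $\psi=\kappa(1-s)-h$. We have $\psi(Z)=0$. For $Z/3\le z\le2Z$, (2) gives
$$\psi(z)=\varphi(z)\Big(\frac zZ-1+O(Z^{-2})\Big),\qquad \psi'(z)=-z\varphi(z)\Big(\frac zZ-1+O(Z^{-2})\Big). \tag{11}$$
So guards well below level $Z$ decrease $u$, and guards well above it increase $u$.

*Stage 1 writes $S$ into $u$.* Suppose that $|\mu|,|\sigma-1|,|\dot\mu|,|\dot\sigma|\le Z^{-3}$ before a guard of type $j$. Then
$$z=W_j-\frac{\lambda_j\cdot\theta}{W_j}+O_A(Z^{-2}),\qquad \dot z=-\frac{\lambda_j\cdot d}{W_j}+O_A(Z^{-2}).$$
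Consequently $\varphi(z)=\varphi(W_j)(e^{\lambda_j\cdot\theta}+o(1))$ and $-z\dot z=\lambda_j\cdot d+o(1)$.

By (1), its derivative and (2), the guard changes each of the four quantities by $O_A(Z\varphi(W_j))$. By (10), the accumulated change is $O_A(Z\tau)=o(Z^{-3})$. The supposition therefore holds throughout the stage.

By (11), the increments of $u$ and $\dot u$ are
$$\sigma\psi=-\tfrac12\operatorname{sign}(a_j)\,\varphi(W_j)\big(e^{\lambda_j\cdot\theta}+o(1)\big),$$
$$\dot\sigma\psi+\sigma\psi'\dot z=-\tfrac12\operatorname{sign}(a_j)\,\varphi(W_j)\big((\lambda_j\cdot d)\,e^{\lambda_j\cdot\theta}+o(1)\big).$$
Let $(u_0,\sigma_0)$ be the state after this stage. Summing and using (10),
$$u_0=-\tau(S+o(1)),\qquad \dot u_0=-\tau(\dot S+o(1)). \tag{12}$$
Moreover, there is $M=M(A)\ge1$ such that both $(u_0,\sigma_0-1)$ and $(\dot u_0,\dot\sigma_0)$ lie in
$$\Omega=[-M\tau,M\tau]\times[-MZ\tau,MZ\tau].$$
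The stage multiplies the weight by a factor $f_1$ with $f_1=1-O_A(\tau)$ and $\dot f_1=O_A(\tau)$.

*Stage 2: derivative estimates.* Consider any input with $(u_0,\sigma_0-1)\in\Omega$, and any tangent vector $(\dot u_0,\dot\sigma_0)\in\Omega$. Let $(u_t,\sigma_t)$ be the state after $t$ guards of this stage, and $z_t$ the level of the next one. Write $Q$ for $Q(Z)$.

Assume for now that $z_0,\dots,z_{t-1}$ lie in the *band* $|z-Z|\le1/Z$. In the band, (11) gives $\psi=O(Q/Z)$ and $\psi'=O(Q)$. Since $y=\dot u+(z+\kappa)\dot\sigma$, (3) becomes
$$\dot u_+=\dot u+\psi\dot\sigma-\psi'y,\qquad \dot\sigma_+=(1-\gamma)\dot\sigma-s'\dot u,$$
where $\gamma=1-s+(z+\kappa)s'$. In the band $z+\kappa\ge Z$. So $Zs'\le\gamma\le1$, and $\gamma\ge\gamma_0:=cZ^4Q$.

Let $U_j=\max(M\tau,|\dot u_0|,\dots,|\dot u_j|)$. The recursion for $\dot\sigma$ gives $Z|\dot\sigma_{j+1}|\le(1-\gamma)Z|\dot\sigma_j|+\gamma U_j$. By induction, for $j\le t$,
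$$Z|\dot\sigma_j|\le U_j+M\tau Z^2(1-\gamma_0)^j. \tag{13}$$
The recursion for $\dot u$ then gives, for $j<t$,
$$|\dot u_{j+1}-\dot u_j|\le CQ\big(U_j+M\tau Z^2(1-\gamma_0)^j\big).$$
Now $RQ\le2\alpha$ and $QZ^2/\gamma_0=O(Z^{-2})$. The discrete Grönwall inequality yields
$$U_t\le CM\tau,\qquad|\dot u_t-\dot u_0|\le CM\tau(\alpha+Z^{-2}). \tag{14}$$

*Stage 2: the levels stay in the band.* We use induction on $t$, for all inputs simultaneously. By the choice of thresholds,
$$z_t+\kappa=D_t/\sigma_t,\qquad\text{where } D_t=(Z+\kappa)\rho^t-u_t.$$
In particular $z_0=Z+O(MZ^2\tau)$, which lies in the band.

Suppose that $z_0,\dots,z_t$ lie in the band for all inputs. The input $(u_0,\sigma_0)=(0,1)$ has $z_t=Z$, $u_t=0$ and $\sigma_t=\rho^t$. Integrate (14) along the segment from this input to any other. This gives
$$|u_t|\le CM\tau\le CM\rho^t,\qquad |u_t-u_0|\le CM\tau(\alpha+Z^{-2}). \tag{15}$$
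It follows that $u_t/D_t=o(1)$ and $\sigma_t=\rho^t(1+o(1))$. From $D_{t+1}=\rho D_t-(1-\rho)u_t-\sigma_t\psi(z_t)$ we get
$$D_{t+1}/D_t=1-(1+o(1))(1-\rho).$$

Put $\xi_t=Z(z_t-Z)\in[-1,1]$. By (2),
$$\sigma_{t+1}/\sigma_t=1-(e^{-\xi_t}+o(1))(1-\rho).$$
Dividing the two ratios gives
$$\xi_{t+1}-\xi_t=Z^2(1-\rho)\big(e^{-\xi_t}-1+o(1)\big).$$
This increment is $o(1)$. It is negative when $\xi_t\ge1/2$ and positive when $\xi_t\le-1/2$. Hence $\xi_{t+1}\in[-1,1]$, which completes the induction. Therefore (13)–(15) and $\sigma_t=\rho^t(1+o(1))$ hold for all $t\le R$.

*Stage 2: the weight.* The stage multiplies the weight by a factor $f_2\ge1-\sum_tQ(z_t)\ge1-C\alpha$. By (13), (14) and $1-\gamma_0\le\rho$,
$$\Big|\frac{\dot f_2}{f_2}\Big|\le\sum_{t<R}\frac{h_t|y_t|}{\sigma_t}\le CMZQ\,\tau\sum_{t<R}\big(\rho^{-t}+Z^2\big)\le\frac{CMZQ}{1-\rho}+CMZ^3\tau=o(1).$$

*Stage 3 reads $u$.* The last guard has level $\zeta=-u_R/\sigma_R-\kappa$. We have $\sigma_R=\tau(1+o(1))$. Since $Z^2(1-\gamma_0)^R=o(1)$, (13) gives $|\dot\sigma_R|\le CM\tau/Z$. Combining these facts with (12), (14) and (15),
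$$\zeta=S+O_A(\alpha)+o(1),\qquad\dot\zeta=\dot S+O_A(\alpha)+o(1).$$
As $\hat p=f_1f_2\Phi(\zeta)$, we conclude that $\|\hat p-\Phi\circ S\|=O_A(\alpha)+o(1)$. Choose a rational $\alpha$ that is small in terms of $A$ and $\eta$, and then choose $Z_0$ large. ∎

### B.3 Proof of Theorem 2

The function $\Phi^{-1}\circ F$ is $C^1$ on the cube. Regard it as a function of $(e^{\theta_1},\dots,e^{\theta_k})\in[1,e]^k$. Its Bernstein polynomials converge to it in $C^1$, and each of them is a finite sum $S(\theta)=\sum_ja_je^{\lambda_j\cdot\theta}$. So some such $S$ satisfies $\|\Phi\circ S-F\|\le\eta/2$. Apply Proposition 1 to this $S$ with accuracy $\eta/2$ and a sufficiently large $A$. ∎

### B.4 Proof of Theorem 3

We use the gap version of Max-Cut [12, 13]. There is a constant $\Delta\in(0,1)$ for which the following is NP-hard: given a graph with edge set $E$ and an integer $0\le K\le|E|$, distinguish a maximum cut of size at least $K$ from one of size at most $K-\Delta|E|$.

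*The reduction.* Take one parameter per vertex and define
$$H(\theta)=\frac1{|E|}\sum_{ij\in E}\cosh(\theta_i-\theta_j).$$
This function is convex, so its maximum is attained at a corner of the cube. Therefore
$$\max H=1+(\cosh1-1)\,\frac{\operatorname{maxcut}}{|E|}.$$
Let $H_0$ be a rational within $\Delta/8$ of $1+(\cosh1-1)(K/|E|-\Delta/2)$. Since $\cosh1-1>1/2$, the number $\max H-H_0$ is at least $\Delta/8$ in the first case and at most $-\Delta/8$ in the second.

Choose a positive integer $B$ with $\Phi(-B\Delta/8)\le\eta/3$, and put $S=B(H-H_0)$. This is a sum of $m=2|E|+1$ exponentials. It satisfies the hypotheses of Proposition 1 with $A=4B$, which does not depend on the graph. Apply the proposition with accuracy $\eta/3$ and $Z=\lceil\max(Z_0,4\sqrt{\ln m})\rceil$. The number of guards $T\le e^{2Z^2}$ is polynomial in $m$. In the first case $\max\hat p\ge1-2\eta/3$, and in the second $\max\hat p\le2\eta/3$.

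*Rational coefficients.* The thresholds of Stage 1 are already rational. Round the others to within $\omega=e^{-10Z^2}$. The thresholds of Stage 2 exceed the last one by at least $Z\tau$, so the rounded program is $\eta$-redundant.

By Lemma 1, each guard is 1-Lipschitz in the state. It also commutes with translating $\mu$ and the threshold together. Hence the states of the rounded and unrounded programs differ by at most $2T\omega$.

Before every guard of the unrounded program, $\sigma\ge\tau/2\ge e^{-Z^2}$ and $|z|\le2Z$. Rounding therefore changes each level by $O(ZT\omega e^{Z^2})$, and it changes $\hat p$ by
$$O(ZT^2\omega e^{Z^2})=O(Ze^{-5Z^2}),$$
uniformly in $\theta$. This is below $\eta/3$ when $Z_0$ is large.

Finally, computing $R$, the $N_j$ and the rounded thresholds requires polynomially many evaluations of elementary functions and of $\Phi$, each to $O(Z^2)=O(\log m)$ bits. The reduction therefore runs in polynomial time. ∎
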